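# The optimal trade-off between decay rate and overshoot in numerical boundary feedback control of linear hyperbolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary control of a discretised hyperbolic system yields estimates $\|U^n\|\le C_2e^{-C_1t^n}\|U^0\|$. We determine the least overshoot $C_2$ compatible with a given rate $C_1$, for diagonal systems with constant speeds on an interval and with all ghost values available as controls.

For every stable, consistent, explicit one-step scheme on $J$ cells, and for rates up to order $1/\Delta t$, the least overshoot is $e^{J\Phi}$ up to a power of $J$. Here $\Phi$ is the maximum of a Green potential defined by the amplification factor. For monotone three-point schemes with positive central coefficient, $\Phi$ is strictly smaller than the inviscid exponent. For these schemes, in an explicit range of rates of order $1/\Delta t$, every static linear feedback that reads only a bounded number of boundary cells has a strictly larger exponent than the inviscid one.

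At a fixed rate we find the sharp viscous correction for dissipative schemes whose order of accuracy is at least half their order of dissipation. In particular, for the scheme of Banda and Weldegiyorgis with CFL number below one, the rate $\alpha\mu-\epsilon\mu^2$ can be raised at the same overshoot to $\alpha\mu+(3+o(1))(\pi^2\alpha^2\epsilon\mu^2)^{1/3}$ as the mesh is refined, and no further.

## 1 Introduction

Hyperbolic systems on an interval can be stabilised by feeding outgoing waves back into the domain. The standard proof uses an exponentially weighted $L^2$ norm as a Lyapunov function [3, 5]. Discrete versions of this argument give explicit decay rates for first-order schemes [1, 6, 7].

Banda and Weldegiyorgis [2] asked how artificial viscosity affects these rates. With slowest speed $\alpha$, viscosity $\epsilon$ and feedback gain $e^{-\mu/2}$, their Lyapunov function decays at the rate $\alpha\mu-\epsilon\mu^2$ for the viscous equation, and at the rate $\alpha\mu e^{-\mu\Delta x}-\epsilon\mu^2$ for its discretisation. Viscosity thus appears as a loss, although it was conjectured in [1] to be responsible for additional decay. In the more recent analysis of Herty, Hinzmann, Müller and Thein [8], it contributes a residual term and leaves the rate unchanged. The effect of diffusion on the spectrum of particular feedback loops is studied in [4].

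These works analyse a chosen feedback and do not say how much better another feedback could be. Pole placement achieves any rate, so the question must be asked about the pair of constants in the estimate $\|U^n\|\le C_2e^{-C_1t^n}\|U^0\|$. We answer it for diagonal systems with constant non-zero speeds and no source term. As in [2], ghost values at both ends may be used for control.

- For every stable, consistent, explicit one-step scheme and all rates $C_1=O(1/\Delta t)$, we find the least $C_2$ up to a power of the number of cells (Theorem 6). The lower bound covers all controls, including nonlinear and dynamic feedback. A linear full-state feedback attains it.
- For monotone three-point schemes with positive central coefficient, the resulting exponent is strictly below that of the inviscid equation (Proposition 7).
- For the same schemes, in an explicit range of rates of order $1/\Delta t$, the feedback of [2] has the best exponent among static linear feedbacks that read a bounded number of boundary cells. This exponent is strictly above the inviscid one (Theorem 8).
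- At a fixed rate, a scheme that is dissipative of order $2r$ and accurate of order at least $r$ lowers the least overshoot by a term of order $\Delta x^{(2r-1)/(2r+1)}$, whose constant we compute (Theorem 9). This addresses the question on higher-order schemes raised in [2].

The conflict between rate and overshoot is known as peaking [17]. Quan and Wang [12] study the optimal prefactor of a fixed finite-dimensional system as the rate approaches the end of its admissible range. Here the dimension tends to infinity. Olshevsky [11] used logarithmic capacity to bound control energy from below. For transport with vanishing viscosity, the different problem of the uniform null-control time was recently solved in [10]. Exponential non-normality of Toeplitz matrices is classical [14]. We borrow weighted Fekete points from approximation theory [15], the construction of polynomials by $\bar\partial$-estimates from [9], and the idea of a dominant term in a Toeplitz determinant from [16].

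Section 2 states the problem and computes the exact rate of the feedback of [2]. Section 3 contains the main results, and Section 4 evaluates them on examples.

## 2 Motivation and Definition of the Problem

Consider
$$\partial_tU+\operatorname{diag}(a_1,\dots,a_N)\,\partial_xU=0,\qquad x\in[0,1],\quad a_i\ne0. \tag{1}$$
After reflecting the components with negative speed, we may assume that all $a_i>0$. Let $\Delta x=1/J$ and keep $\Delta t/\Delta x$ fixed. A component $u$ with speed $a$ and Courant number $\nu=a\Delta t/\Delta x$ is discretised by
$$u_j^{n+1}=\sum_{k=-q}^{p}c_ku_{j-k}^n,\qquad j=1,\dots,J. \tag{2}$$
The coefficients are real and independent of $J$. We take $p\ge1$, $c_p\neq0$ and $q\ge0$, with $c_{-q}\ne0$ if $q\ge1$. The amplification factor is $g(\kappa)=\sum_kc_k\kappa^k$. We assume consistency and stability: $g(1)=1$, $g'(1)=\nu$, and $|g|\le1$ on the unit circle $\mathbb T$.

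The *ghost values* are the $u_j^n$ with $1-p\le j\le0$ or $J<j\le J+q$. We use the Euclidean norm over $j=1,\dots,J$, since the factor $\Delta x$ cancels in all estimates.

**Definition 1.** For $\gamma\ge0$, the *least overshoot* $C_J(\gamma)$ is the infimum of all $C$ such that every initial vector admits a sequence of ghost values with
$$\|u^n\|\le Ce^{-\gamma n}\|u^0\|,\qquad n=0,1,\dots \tag{3}$$

Thus $\gamma=C_1\Delta t$. Every feedback produces some sequence of ghost values, so a lower bound for $C_J$ applies to every feedback. For the system (1), the least overshoot is the maximum of those of the components. Except in Theorem 8 and Corollary 10, we therefore treat one component.

For the inviscid equation, the least overshoot at rate $C_1$ is
$$e^{C_1/a}=e^{J\gamma/\nu}. \tag{4}$$
Indeed, a pulse starting near the inflow keeps its norm for a time close to $1/a$, and zero inflow empties the interval in that time.

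We call (2) a *monotone three-point scheme* if $p=1$, $q\le1$, $c_0>0$ and $c_1>c_{-1}\ge0$. In this case $\beta=\frac12(c_1+c_{-1}-\nu^2)$ is positive, and
$$|g(e^{i\theta})|=1-\beta\theta^2+O(\theta^4),\qquad \log g(e^{-s})=-\nu s+\beta s^2+O(s^3).$$
The upwind scheme with $\nu<1$ is an example. So is the scheme of [2], which adds the viscosity $\epsilon=\frac12a\Delta x(1-\nu)$ to the upwind scheme and has
$$c_1=\tfrac12\nu(3-\nu),\qquad c_0=(1-\nu)^2,\qquad c_{-1}=\tfrac12\nu(1-\nu),\qquad\beta=\nu(1-\nu). \tag{5}$$
The boundary conditions of [2], with gain $e^{-Js}$, read
$$u_0^n=e^{-Js}u_J^n,\qquad u_1^n=e^{-Js}u_{J+1}^n. \tag{6}$$

**Lemma 2.** *For a monotone three-point scheme with (6) and $s\ge0$, we have $\|u^n\|\le e^{Js}g(e^{-s})^n\|u^0\|$. The number $g(e^{-s})$ is an eigenvalue of the closed loop.*

*Proof.* The sequence $e^{-sj}u_j^n$ solves a periodic scheme with the non-negative coefficients $c_ke^{-sk}$. The corresponding circulant matrix has $g(e^{-s})$ both as its norm and as an eigenvalue. ∎

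**Remark 3.** For (5) and $s=\mu\Delta x/2$, the overshoot is at most $e^{\mu/2}$. The squared norm decays at the exact rate $-2\Delta t^{-1}\log g(e^{-s})=a\mu-\epsilon\mu^2+O(\Delta x^2)$. A substantial improvement therefore requires a different feedback.

The modes of (6) are $\kappa^{J-j}$, with $J$ nodes $\kappa$ equally spaced on a circle. In the next section we optimise the position of the nodes.

## 3 Main results

Throughout, $\rho=e^{-\gamma}$, and $A$ denotes constants independent of $J$ that may change from line to line.

Let $G$ be the scheme (2) on $\ell^2(\mathbb Z)$. If a controlled solution is extended by zero outside $\{1,\dots,J\}$, then
$$u^{n+1}=Gu^n+e^n,\qquad \|e^n\|\le\|u^{n+1}\|+\|u^n\|, \tag{7}$$
and $e^n$ is supported in $[1-q,p]\cup[J+1-q,J+p]$. Our lower bounds for $C_J$ use nothing else about the control.

### 3.1 The least overshoot at all rates

**Definition 4.** Let $E=\{\kappa\in\mathbb C:|g(\kappa)|\le\rho\}$ and $\Omega=\widehat{\mathbb C}\setminus E$. Let $\mathcal G$ be the Green function of $\Omega$, with singularity $-\log|\kappa-\zeta|$, set to zero unless both points lie in the same component of $\Omega$. Define
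$$W(\kappa)=\frac1{2\pi}\int_{-\pi}^{\pi}\mathcal G(\kappa,e^{i\theta})\,d\theta,\qquad \Phi(\gamma)=\max_{\mathbb T}W.$$

The set $E$ is compact with non-empty interior, so $\mathcal G$ exists. In this subsection, constants are uniform for $0\le\gamma\le\gamma_0$.

**Lemma 5.** *Let $d=p+q$ and $\sigma=1/(4d)$. Then*
$$0\le W(\kappa)\le A\big(|g(\kappa)|^2-\rho^2\big)_+^{\sigma}. \tag{8}$$
*The function $V=\log^+|\kappa|+W$ is continuous and subharmonic in $\mathbb C$, harmonic outside $E$, and equal to $\log|\kappa|+O(1)$ at infinity.*

*Proof.* The function $g$ maps $\Omega$ into the exterior of the disc of radius $\rho$. By the subordination principle [13, Section 4.4], for $\kappa,\zeta\in\Omega$,
$$\mathcal G(\kappa,\zeta)\le\frac12\log\Big(1+\frac{(|g(\kappa)|^2-\rho^2)(|g(\zeta)|^2-\rho^2)}{\rho^2|g(\kappa)-g(\zeta)|^2}\Big). \tag{9}$$
For every $z$, the polynomial $\zeta^q(g(\zeta)-z)$ has degree $d$ and leading coefficient $c_p$. Factorising it and applying Hölder's inequality gives $\int|g(e^{i\theta})-z|^{-2\sigma}d\theta\le A$, uniformly in $z$. Now (8) follows from $\log(1+x)\le x^\sigma/\sigma$.

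In $\Omega$, the Laplacians of $W$ and $\log^+|\kappa|$ cancel, and $W$ is bounded near infinity. Continuity at points of $E$ follows from (8). The sub-mean inequality holds at these points because $V\ge\log^+|\kappa|$, with equality on $E$. ∎

**Theorem 6 (Least overshoot).** *For every scheme (2) and every $\gamma_0>0$ there is a constant $A$ such that*
$$J^{-A}e^{J\Phi(\gamma)}\le C_J(\gamma)\le J^{3/2}e^{J\Phi(\gamma)},\qquad J\ge2,\quad 0\le\gamma\le\gamma_0.$$
*The upper bound is achieved by a real static linear feedback of the full state, with a quadratic Lyapunov function.*

*Proof.* Put $w(\kappa)=\max(1,|\kappa|)^{-(J-1)}$.

*Step 1: the feedback.* Choose $\kappa_1,\dots,\kappa_J\in E$ to maximise $\prod_{l<m}|\kappa_l-\kappa_m|\prod_mw(\kappa_m)$. Let $L_m$ be the Lagrange polynomials of these nodes. Replacing one node by another point of $E$ shows that $|L_m|w\le w(\kappa_m)$ on $E$. The maximum principle for $\log|L_m|-(J-1)V$ in $\Omega$ then gives
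$$|L_m|\le w(\kappa_m)e^{(J-1)\Phi}\quad\text{on }\mathbb T.$$

Let $S$ be the matrix with entries $S_{jm}=w(\kappa_m)\kappa_m^{J-j}$. These have modulus at most one, so $\|S\|\le J$. The rows of $S^{-1}$ are the coefficient vectors of $L_m/w(\kappa_m)$. By Parseval's identity, $\|S^{-1}\|\le J^{1/2}e^{J\Phi}$.

For a complex state $u=Sy$, define the ghost values by the same formula,
$$u_j=\sum_my_mw(\kappa_m)\kappa_m^{J-j}.$$
Negative powers occur only if $q\ge1$, and then $0\notin E$. One time step multiplies $y_m$ by $g(\kappa_m)$, which has modulus at most $\rho$.

For real $u$, set
$$\mathcal L(u)=\min_{v\in\mathbb R^J}\|S^{-1}(u+iv)\|^2.$$
The minimiser $v$ is linear in $u$. Take as ghost values the real parts of those assigned to $u+iv$. Since the $c_k$ are real, the new state is the real part of the new complex state. Hence $\mathcal L(u^{n+1})\le\rho^2\mathcal L(u^n)$. Together with $\|S\|^{-2}\|u\|^2\le\mathcal L(u)\le\|S^{-1}\|^2\|u\|^2$, this proves the upper bound.

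*Step 2: every control implies a polynomial inequality.* As $C_J\ge1$ and $\Phi$ is bounded, we may assume that $J$ is large. Let $C$ be admissible in (3) and put $\delta=J^{-4d}$. Choose $\rho'\in[\rho+\delta,\rho+2\delta]$ so that the curve $|g|=\rho'$ is smooth and transversal to $\mathbb T$. Let $E'=\{|g|\le\rho'\}$. We claim that every polynomial $P=\sum_{l<J}P_l\kappa^l$ satisfies
$$\max_l|P_l|\le AC\delta^{-1}\max_{E'}|P|w. \tag{10}$$

Take the $j$th unit vector as initial datum, with a control satisfying (3). Identify a sequence with its generating function $\sum_iu_i\kappa^i$. Then (7) reads
$$u^{n+1}=gu^n+e_L^n+\kappa^Je_R^n,$$
where $e_L^n$ and $e_R^n$ contain only the powers $\kappa^{1-q},\dots,\kappa^p$, with coefficients at most $2C\rho^n$. Dividing by $g^{n+1}$ and summing over $n$ gives, in $\Omega$,
$$\kappa^j=F_L+\kappa^JF_R,\qquad F_L=-\sum_{n\ge0}g^{-n-1}e_L^n,\quad F_R=-\sum_{n\ge0}g^{-n-1}e_R^n.$$
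Both functions are holomorphic in $\Omega$, including at infinity, and they vanish at $0$ if $0\in\Omega$. On $\partial E'$ we have $|F_L|+|F_R/\kappa|\le AC/\delta$.

Now
$$P_{J-j}=\frac1{2\pi i}\int_{\mathbb T}P(\kappa)\kappa^{j-J-1}d\kappa.$$
The part of the integral over $\mathbb T\cap E'$ is bounded by $\max_{E'}|P|w$. On the rest of $\mathbb T$, the integrand equals
$$P\kappa^{-J-1}F_L+PF_R/\kappa.$$
The first term is $O(\kappa^{-2})$ at infinity, so Cauchy's theorem moves its integral to the part of $\partial E'$ outside the unit disc. The second term is holomorphic in $\Omega\cap\{|\kappa|<1\}$, so its integral moves to the part of $\partial E'$ inside the disc. Both new integrands are bounded by $AC\delta^{-1}|P|w$.

The curve $\partial E'$ is algebraic of bounded degree and lies in a fixed bounded set. Its length is therefore bounded, by Crofton's formula. This proves (10).

*Step 3: an extremal polynomial.* Choose $\kappa_0\in\mathbb T$ with $W(\kappa_0)=\Phi$. If the disc $B=B(\kappa_0,\delta)$ meets $E$, then (8) gives $\Phi\le A/J$, and the lower bound is trivial. Otherwise $V=\operatorname{Re}\tilde V$ on $B$, with $\tilde V$ holomorphic.

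We use Hörmander's theorem [9, Theorem 4.4.2]: if $\varphi$ is subharmonic in $\mathbb C$, the equation $\bar\partial v=f$ has a solution with
$$\int|v|^2e^{-\varphi}(1+|\kappa|^2)^{-2}\le A\int|f|^2e^{-\varphi},$$
where $A$ is absolute, whenever the right side is finite.

Let $m=J-2$. Let $\chi$ be a cut-off supported in $B$, equal to one on $B(\kappa_0,\delta/2)$, with $|\nabla\chi|\le A/\delta$. Take
$$f=e^{m\tilde V}\bar\partial\chi,\qquad\varphi=2mV+2\log|\kappa-\kappa_0|.$$
The right side of Hörmander's estimate is at most $A\delta^{-2}$, and the singularity of the weight forces $v(\kappa_0)=0$. Thus $P=\chi e^{m\tilde V}-v$ is entire, and
$$|P(\kappa_0)|=e^{m\Phi},\qquad\int|P|^2e^{-2mV}(1+|\kappa|^2)^{-3}\le A\delta^{-2}.$$
The growth of $V$ shows that $P$ is a polynomial of degree at most $J-1$.

For $\kappa\in E'$, (8) gives $mV\le m\log^+|\kappa|+A$ on $B(\kappa,\delta)$. The mean value inequality on this disc yields $|P(\kappa)|w(\kappa)\le A\delta^{-2}$. By (10),
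$$e^{(J-2)\Phi}\le J\max_l|P_l|\le AJ\delta^{-3}C,$$
which is the lower bound. ∎

### 3.2 The sign of the viscous effect

For a monotone three-point scheme, put $\gamma_*=-\log(c_0+2\sqrt{c_1c_{-1}})>0$. For $0<\gamma<\gamma_*$, let $s(\gamma)$ be the least positive solution of $g(e^{-s})=e^{-\gamma}$. This is the exponent in Lemma 2. Jensen's inequality gives $g(e^{-s})>e^{-\nu s}$, so
$$s(\gamma)>\gamma/\nu. \tag{11}$$
The optimal exponent lies on the other side of the inviscid value (4).

**Proposition 7.** *For a monotone three-point scheme and every $\gamma>0$,*
$$\Phi(\gamma)\le\operatorname{arsinh}\big(\nu^{-1}\sinh\gamma\big)<\gamma/\nu.$$
*For $\gamma<\gamma_*$, with $m(\theta)=(|g(e^{i\theta})|^2-\rho^2)_+/\rho$,*
$$\Phi(\gamma)=\max_\phi\frac1{4\pi}\int_{-\pi}^\pi\log\Big(1+\frac{m(\phi)m(\theta)}{|g(e^{i\phi})-g(e^{i\theta})|^2}\Big)d\theta. \tag{12}$$
*As $\gamma\to0$,*
$$\Phi(\gamma)=\frac\gamma\nu-\frac{4\sqrt\beta}{\pi\nu^2}\gamma^{3/2}+O(\gamma^2). \tag{13}$$

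*Proof.* For $\kappa,\zeta\in\mathbb T$ we have
$$|g(\kappa)-g(\zeta)|=|\kappa-\zeta|\,|c_1-c_{-1}/(\kappa\zeta)|\ge\nu|\kappa-\zeta|.$$
Also $m\le2\sinh\gamma$. By (9),
$$\Phi\le\frac1{4\pi}\int_{-\pi}^{\pi}\log\Big(1+\frac{\sinh^2\gamma}{\nu^2\sin^2(\theta/2)}\Big)d\theta=\operatorname{arsinh}(\nu^{-1}\sinh\gamma).$$
This is less than $\gamma/\nu$ because $\nu<1$.

The function $g$ maps $\{|\kappa|>\sqrt{c_{-1}/c_1}\}$ conformally onto the complement of the segment with endpoints $c_0\pm2\sqrt{c_1c_{-1}}$. For $\gamma<\gamma_*$, this segment lies in $\{|z|<\rho\}$. Hence equality holds in (9) on $\mathbb T\cap\Omega$, which proves (12).

For small $\gamma$, the function $m$ is supported in $|\theta|\le A\sqrt\gamma$. There,
$$m(\theta)=\big(2\gamma-2\beta\theta^2+O(\gamma^2)\big)_+,\qquad |g(e^{i\phi})-g(e^{i\theta})|=\nu|\phi-\theta|(1+O(\gamma)).$$
After rescaling, (12) therefore lies between two quantities of the form $\frac1{4\pi}\sqrt{\gamma'/\beta}\,\max_{|y|\le1}I(y)$, where
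$$I(y)=\int_{-1}^1\log\Big(1+\delta^2\frac{(1-y^2)(1-t^2)}{(t-y)^2}\Big)dt,\qquad\delta=\frac{2\sqrt{\beta\gamma'}}{\nu'},$$
and $\gamma'/\gamma$ and $\nu'/\nu$ are $1+O(\gamma)$. Integration by parts gives
$$I(0)=\frac{4\delta\arccos\delta}{\sqrt{1-\delta^2}}=2\pi\delta-4\delta^2+O(\delta^3).$$

It remains to show that $I(y)\le I(0)$ for small $\delta$. For $|y|\ge\frac12$, this follows from $I(y)\le2\pi\delta\sqrt{1-y^2}$. For $|y|\le\frac12$, substitute $t=(y+x)/(1+yx)$ and symmetrise in $x$:
$$I(y)=(1-y^2)\int_{-1}^1\log\Big(1+\delta^2\frac{1-x^2}{x^2}\Big)\frac{1+y^2x^2}{(1-y^2x^2)^2}\,dx.$$
The last fraction is at most $1+5y^2x^2$. Thus $I(y)\le(1-y^2)(I(0)+7y^2\delta^2)\le I(0)$, and (13) follows. ∎

### 3.3 Local feedback

A feedback for the system (1) is *$m$-local* if all ghost values are linear functions of the current values of all components in the first and last $m$ cells. The gains may be arbitrarily large and may depend on $J$. The boundary conditions of [2] with any invertible feedback matrix are $1$-local.

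**Theorem 8 (Local feedback).** *Let each component of (1) be discretised by a monotone three-point scheme. Fix $m\ge1$ and $0<\gamma<\min_i\gamma_{*,i}$. Let $C_J^{\rm loc}$ be the infimum of the constants in (3) over all $m$-local feedbacks for the system. Then*
$$\lim_{J\to\infty}J^{-1}\log C_J^{\rm loc}=\max_is_i(\gamma).$$
*This exponent is achieved by (6), with $s=s_i(\gamma)$ in the $i$th component.*

*Proof.* The upper bound is Lemma 2. For the lower bound, suppose that closed-loop matrices $M$ satisfy $\|M^n\|\le C\rho^n$, and that $J^{-1}\log C\to\Theta<\infty$ along a subsequence. By symmetry it suffices to show $\Theta\ge s_1(\gamma)$.

Fix an integer $L\ge5$ and write $J=Lk+J_0$ with $0\le J_0<L$. We pass to further subsequences without comment, first making $J_0$ constant.

*Step 1: the resolvent.* For $|z|>\rho$, let $\lambda_i(z)$ be the holomorphic solution of $g_i(1/\lambda)=z$ that behaves like $c_{1,i}/z$ at infinity. It exists by the conformal mapping used above, has no finite zero, and tends to $e^{s_i(\gamma)}$ as $z\to\rho$. Put $\tilde\lambda_i=(c_{-1,i}/c_{1,i})\lambda_i$, so that $|\lambda_i\tilde\lambda_i|<1$.

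A fundamental solution of $z-G$ for the first component is
$$\Gamma_j=\Gamma_0\lambda_1^j\quad(j\ge0),\qquad\Gamma_j=\Gamma_0\tilde\lambda_1^{-j}\quad(j\le0),\qquad\Gamma_0=\frac{\lambda_1}{c_{1,1}(1-\lambda_1\tilde\lambda_1)}.$$
Let $v$ solve $(z-M)v=f$, where $f$ is the unit vector in cell $k$ of the first component. The rows $2,\dots,J-1$ give
$$v_{i,j}=\delta_{i1}\Gamma_{j-k}+X_i\lambda_i^{j-1}+Y_i\tilde\lambda_i^{J-j},$$
with the convention $0^0=1$. The remaining $2N$ rows form a linear system for the $X_i$ and $Y_i$. Call its determinant $D(z)$.

The interior block of the $i$th component is tridiagonal, with determinant
$$\Big(\frac{c_{1,i}}{\lambda_i}\Big)^{J-2}\,\frac{1-(\lambda_i\tilde\lambda_i)^{J-1}}{1-\lambda_i\tilde\lambda_i}.$$
For homogeneous solutions, the map $(X_i,Y_i)\mapsto(v_{i,1},v_{i,J})$ has determinant $1-(\lambda_i\tilde\lambda_i)^{J-1}$. The Schur complement formula therefore gives
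$$\det(z-M)=D(z)\prod_i\frac{(c_{1,i}/\lambda_i)^{J-2}}{1-\lambda_i\tilde\lambda_i}. \tag{14}$$

*Step 2: exponential sums.* The feedback is local and $\|M\|\le C=e^{O(J)}$. By Cramer's rule, both $D$ and $Dv_{1,J-k}$ have the form
$$F=\sum_{\mathbf n}F_{\mathbf n}(z)\,(\lambda^{\mathbf n})^k,\qquad\lambda^{\mathbf n}=\prod_i\lambda_i^{n_i}.$$
Here $\mathbf n$ runs through a fixed finite subset of $\mathbb N_0^N$. The $F_{\mathbf n}$ lie in a fixed finite-dimensional space of functions holomorphic in $\rho<|z|<\infty$, and have norms at most $e^{O(J)}$. We merge monomials whose ratio is constant. By their behaviour at infinity, such monomials have the same degree $|\mathbf n|$.

We may assume that $k^{-1}\log\|F_{\mathbf n}\|\to f_{\mathbf n}\in[-\infty,\infty)$. Then, for every closed disc $B$ in the domain,
$$k^{-1}\log\max_B|F|\to\max_B\max_{\mathbf n}\big(f_{\mathbf n}+\log|\lambda^{\mathbf n}|\big). \tag{15}$$
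The upper bound is clear. For the lower bound, the functions on the right with finite $f_{\mathbf n}$ are harmonic and pairwise distinct. So near every point of $B$ there is a small disc on which the minimum of one of them exceeds the maxima of all the others. On this disc the corresponding term dominates $F$, because all norms on the coefficient space are equivalent. This proves (15).

*Step 3: the dominant term of $D$.* All eigenvalues of $M$ lie in $|z|\le\rho$. Hence
$$(|z|-\rho)^{NJ}\le|\det(z-M)|\le(|z|+\rho)^{NJ}.$$
By (14), the functions $k^{-1}\log|D|$ are harmonic and locally bounded. A subsequence converges locally uniformly to a harmonic function that tends to zero at infinity.

By (15), this limit agrees with one of the functions $f_{\mathbf n}+\log|\lambda^{\mathbf n}|$ on an open set, and hence everywhere. Its behaviour at infinity forces $\mathbf n=0$ and $f_0=0$. Thus $k^{-1}\log|D|\to0$ and $k^{-1}\log\|D_0\|\to0$.

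*Step 4: a term that cannot be cancelled.* We have
$$Dv_{1,J-k}=D\Gamma_{J-2k}+DX_1\lambda_1^{J-k-1}+DY_1\tilde\lambda_1^{k}.$$
The monomials in $D$ and in its cofactors have degrees divisible by $L$. Those on the right side of the linear system have degree $1$ or $L-1$. So the last two terms contain only degrees in $\{2,L,2L-2\}+L\mathbb N_0$, and none of these equals $L-2$.

The only term of degree $L-2$ is therefore $D_0\Gamma_0\lambda_1^{J_0}\,\lambda_1^{(L-2)k}$. On the other hand, $|v_{1,J-k}|\le C/(|z|-\rho)$ by the Neumann series. Step 3 and (15) give
$$(L-2)\log|\lambda_1(z)|\le L\Theta\qquad\text{for }|z|>\rho.$$
Let $z\to\rho$ and then $L\to\infty$. ∎

### 3.4 Fixed decay rates

When $C_1$ is fixed, the power of $J$ in Theorem 6 hides the effect of viscosity, and a finer argument is needed. Assume that, for some integer $r\ge1$ and some $\beta>0$,
$$\begin{gathered}|g(e^{i\theta})|<1\quad(0<|\theta|\le\pi),\\ |g(e^{i\theta})|=1-\beta\theta^{2r}+o(\theta^{2r}),\qquad g(e^{i\theta})=e^{i\nu\theta}+O(\theta^{r+1}).\end{gathered} \tag{16}$$
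Let $\Lambda_r$ be the minimum of $\|f^{(r)}\|^2/\|f\|^2$ over $H_0^r(0,1)$. In particular, $\Lambda_1=\pi^2$.

**Theorem 9 (Fixed rate).** *Assume (16), and put $b=C_1/a$. As $\Delta x\to0$, uniformly for $b$ in compact subsets of $(0,\infty)$,*
$$\log C_J(C_1\Delta t)=b-(2r+1+o(1))\Big(\frac b{2r}\Big)^{\frac{2r}{2r+1}}\Big(\frac{\beta\Lambda_r}\nu\Big)^{\frac1{2r+1}}\Delta x^{\frac{2r-1}{2r+1}}.$$
*The same expansion holds for the overshoot obtained by setting all ghost values to zero.*

*Proof.* We may assume that $b$ converges as $J\to\infty$. Put
$$\ell=J^{2/(2r+1)},\qquad h=\ell/J=J\ell^{-2r},\qquad\psi(x)=bx+\frac{\beta\Lambda_r}{\nu x^{2r}}.$$
The claim is that $\log C_J=b-(\min_{x>0}\psi+o(1))h$. Note that $\gamma=b\nu/J$. If $\nu n=J-x\ell$, then
$$\gamma n=b-bxh. \tag{17}$$

Write $\hat u(\theta)=\sum_ju_je^{ij\theta}$ and $H(\theta)=e^{-i\nu\theta}g(e^{i\theta})$. By (16),
$$|H'(\theta)|\le A|\theta|^r\qquad\text{for }|\operatorname{Im}\theta|\le1. \tag{18}$$
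The dissipation is
$$\mathcal D(u)=\|u\|^2-\|Gu\|^2=\frac1{2\pi}\int_{-\pi}^\pi(1-|H|^2)|\hat u|^2d\theta,$$
and $1-|H|^2\ge\theta^{2r}/A$ on $[-\pi,\pi]$.

*Step 1: lower bound for arbitrary controls.* Fix $x>0$ and a real $f\in C_c^\infty(0,x)$ with $\|f\|_{L^2}=1$. Let
$$u_j^0=\ell^{-1/2}f(j/\ell),\qquad n=\lfloor(J-x\ell)/\nu\rfloor.$$
Take any control satisfying (3). We may assume that $C\le e^b$.

Put $\phi^k=(G^*)^{n-k}G^nu^0$. By (7),
$$\langle u^n,G^nu^0\rangle=\|G^nu^0\|^2+\sum_{k<n}\langle e^k,\phi^{k+1}\rangle. \tag{19}$$
We show that the sum is negligible. Let $\hat f(\xi)=\int f(y)e^{i\xi y}dy$. By Poisson summation, up to an error smaller than every power of $1/\ell$,
$$\phi_j^k=\frac{\ell^{-1/2}}{2\pi}\int_{\mathbb R}\hat f(\xi)R(\xi)e^{-i\xi(j-\nu k)/\ell}d\xi,\qquad R(\xi)=H(-\xi/\ell)^{n-k}H(\xi/\ell)^n.$$

On the real line $|R|\le1$. Since $n\ell^{-r-1}=O(\ell^{-1/2})$, the entire function $R$ is also uniformly bounded on the complex disc $|\xi|\le\ell^\tau$, where $\tau=1/(2r+2)$. By Cauchy's estimates, $R$ differs on the whole real line from its Taylor polynomial of degree $Q-1$ by at most $A_Q(|\xi|\ell^{-\tau})^Q$.

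A polynomial multiplier acts on $f$ as a differential operator and preserves its support. For $j$ in the support of the $e^k$, and for all $0\le k\le n$, the point $(j-\nu k)/\ell$ lies outside the support of $f$ once $J$ is large. Thus $\phi_j^k=O(\ell^{-Q\tau})$ at these cells, for every $Q$. In particular, the sum in (19) is $O(J^{-2})$.

Next, $\|u^0\|=1+O(J^{-2})$ and
$$\|G^nu^0\|^2\ge\|u^0\|^2-n\mathcal D(u^0)=1-\big(2\beta\nu^{-1}\|f^{(r)}\|^2+o(1)\big)h.$$
By (19), $\|u^n\|\ge\|G^nu^0\|-O(J^{-2})$. Using (3) and (17), we obtain
$$\log C\ge b-\big(bx+\beta\nu^{-1}\|f^{(r)}\|^2+o(1)\big)h.$$
Optimising over $f$ and $x$ gives the lower bound.

*Step 2: zero ghost values at early and late times.* Let $\Pi$ be the projection onto the cells $1,\dots,J$, and let $T=\Pi G\Pi$. It suffices to prove, for every sequence $n=n_J$, that
$$\limsup h^{-1}\big(\gamma n+\log\|T^n\|-b\big)\le-\min\psi. \tag{20}$$
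Write $\nu n=J-x_J\ell$, and assume that $x_J\to x\in[-\infty,\infty]$. If $x=+\infty$, then (20) follows from (17) and $\|T\|\le1$.

Suppose that $x=-\infty$. For $0\le s\le1$ and $|\theta|\le\pi$, (18) gives
$$|H(\theta+is)|\le1-\theta^{2r}/A+As(|\theta|^r+s^r)\le1+A's^2.$$
Conjugation of $T$ by $\operatorname{diag}(e^{-sj})$ therefore yields
$$\log\|T^n\|\le-sy+A'ns^2,\qquad y=\nu n-J.$$
We may assume $A'\ge\nu$ and take $s=y/(2A'n)$. Then
$$\gamma n+\log\|T^n\|-b\le\frac yJ\big(b-\min(y,J)/A\big).$$
Since $y/J=|x_J|h$ and $\min(y,J)\to\infty$, (20) follows.

*Step 3: finite $x$.* We may assume that $1-\|T^n\|^2\le Ah$, since otherwise (20) is immediate along a subsequence. Choose a unit vector $u^0$ with $\|T^nu^0\|=\|T^n\|$, and put $u^k=T^ku^0$. Then
$$\sum_{k<n}\mathcal D(u^k)\le1-\|T^n\|^2\le Ah. \tag{21}$$

Let $\chi$ be smooth, with $0\le\chi\le1$ and $\chi'$ compactly supported. Let $\chi_k$ denote multiplication by $\chi((j-\nu k)/\ell)$. For finitely supported $u$ we claim that
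$$\|\chi_{k+1}Gu-G\chi_ku\|\le A\big(\ell^{-1}\mathcal D(u)^{1/2}+\ell^{-r-1}\|u\|\big). \tag{22}$$
For $\chi(y)=e^{i\xi y}$, the left side is the normalised $L^2$ norm of $(H(\theta)-H(\theta-\xi/\ell))\hat u(\theta)$. By (18), this multiplier is at most $A|\xi/\ell|(|\theta|^r+|\xi/\ell|^r)$. Integration against $\hat\chi$ proves (22) for compactly supported $\chi$, with a constant controlled by $\int(1+|\xi|^r)|\xi\hat\chi(\xi)|\,d\xi$. In general, apply this to $\chi-\chi(\cdot+Y)$ with $Y$ large. The subtracted function is constant on the relevant cells, and the constant in (22) stays bounded as $Y\to\infty$.

Summing (22) over time, and using (21) and the Cauchy–Schwarz inequality, we get
$$\|\chi_{k'}u^{k'}\|\le\|\chi_ku^k\|+O(\ell^{-1/2}),\qquad0\le k\le k'\le n. \tag{23}$$

Fix $\delta>0$. First take $\chi=1$ on $(-\infty,-\delta]$ and $\chi=0$ on $[0,\infty)$. Then $\chi_0u^0=0$, so (23) gives $\|\chi_ku^k\|=o(1)$. Next take $\chi=1$ on $(-\infty,x+\delta/2]$ and $\chi=0$ on $[x+\delta,\infty)$. Then $\chi_nu^n=u^n$, so (23) gives $\|\chi_ku^k\|\ge1-o(1)$. Consequently, uniformly in $k\le n$,
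$$\sum_{-\delta\le(j-\nu k)/\ell\le x+\delta}|u_j^k|^2\to1. \tag{24}$$

Choose $k<n$ to minimise $\mathcal D(u^k)$. By (21), $\ell^{2r}\mathcal D(u^k)$ is bounded. The rescaled interpolants
$$f_J(y)=\frac{\ell^{1/2}}{2\pi}\int_{-\pi}^\pi\hat u^k(\theta)e^{-i(\nu k+\ell y)\theta}d\theta$$
are therefore bounded in $H^r(\mathbb R)$, with $L^2$ norm at most one. A subsequence converges weakly and locally uniformly to some $f$.

The sum in (24) is a Riemann sum for $\int_{-\delta}^{x+\delta}|f_J|^2$. Since $\delta$ is arbitrary, it follows that $x>0$, $\|f\|=1$ and $f\in H_0^r(0,x)$. By (16) and weak lower semicontinuity on bounded frequency intervals,
$$\liminf\ell^{2r}\mathcal D(u^k)\ge2\beta\|f^{(r)}\|^2\ge2\beta\Lambda_rx^{-2r}.$$
Hence
$$\log\|T^n\|\le-\tfrac12n\mathcal D(u^k)\le-\big(\beta\Lambda_r\nu^{-1}x^{-2r}-o(1)\big)h.$$
Together with (17), this proves (20). ∎

We now return to the variables of [2]. Let $\eta^*(\mu)$ be the supremum of the decay rates of the squared norm that are compatible with the overshoot $e^{\mu/2}$, that is,
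$$\eta^*(\mu)=\sup\{\eta:\ C_J(\eta\Delta t/2)\le e^{\mu/2}\}.$$

**Corollary 10.** *Discretise (1) by the scheme (5), with all Courant numbers below one. Let $\alpha$ be the slowest speed and $\epsilon$ the viscosity of that component. As $J\to\infty$,*
$$\eta^*(\mu)=\alpha\mu+(3+o(1))\,(\pi^2\alpha^2\epsilon\mu^2)^{1/3}\qquad\text{for fixed }\mu>0,$$
$$\eta^*(\mu)=\alpha\mu+\Big(\frac4\pi+o(1)\Big)(\alpha\epsilon\mu^3)^{1/2}\qquad\text{for }J^{1/3}\log J\le\mu=o(J).$$

*Proof.* Put $b=\eta/(2\alpha)$. For the slowest component, $\beta\Delta x/\nu=2\epsilon/\alpha$. In the first regime, Theorem 9 with $r=1$ gives
$$\log C_J=b-(3+o(1))\big(\pi^2b^2\epsilon/(2\alpha)\big)^{1/3}.$$
In the second regime, for $b\sim\mu/2$, Theorem 6 and (13) give
$$\log C_J=b-\Big(\frac4\pi+o(1)\Big)b\sqrt{2\epsilon b/\alpha},$$
because the error $O(\log J)$ is of lower order than the correction. Faster components have a strictly smaller leading term. Since $C_J$ is non-decreasing in the rate, both expansions can be inverted at $\log C_J=\mu/2$. ∎

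## 4 Examples

The numbers in this section are evaluated from the formulas above. They are not simulations.

### 4.1 Example 1: linear wave equation at a large rate

Take speeds $\pm1$ and the scheme (5) with $\nu=\frac12$, so that $g(\kappa)=\frac58\kappa+\frac14+\frac18\kappa^{-1}$. Prescribe the decay factor $13/16$ per step. Since $g(\frac12)=\frac{13}{16}$, we have $s(\gamma)=\log2$.

By Theorem 8, the best $m$-local feedback has overshoot $2^{J+o(J)}$. The inviscid value (4) is $(16/13)^{2J}\approx1.515^J$. By Theorem 6 and Proposition 7, full-state feedback needs at most $J^{3/2}\,1.503^J$.

### 4.2 Example 2: the test cases of [2] at a fixed rate

The table uses $J=200$, CFL number $0.5$ and $\mu=0.5$. It compares the loss in Remark 3 with the leading gain in Corollary 10.

| Linearised system | $\alpha$ | $\alpha\mu$ | loss $\epsilon\mu^2$ | gain $3(\pi^2\alpha^2\epsilon\mu^2)^{1/3}$ |
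|---|---|---|---|---|
| Wave equation | $1$ | $0.50$ | $3.1\cdot10^{-4}$ | $0.44$ |
| Isothermal Euler | $0.8$ | $0.40$ | $3.3\cdot10^{-4}$ | $0.38$ |
| Saint-Venant | $3.761$ | $1.88$ | $1.8\cdot10^{-3}$ | $1.9$ |

On this grid the correction is as large as the leading term. The last column therefore indicates a scale and is not a bound.

### 4.3 Example 3: the Lax–Wendroff scheme

For $0<\nu<1$, the Lax–Wendroff scheme satisfies (16) with $r=2$ and $\beta=\nu^2(1-\nu^2)/8$. Since $\Lambda_2\approx500.56$ is the first eigenvalue of the clamped beam, Theorem 9 gives
$$\log C_J=b-(5+o(1))\Big(\frac b4\Big)^{4/5}\Big(\frac{\nu(1-\nu^2)\Lambda_2}8\Big)^{1/5}\Delta x^{3/5}.$$
The optimal overshoot of this second-order scheme thus converges to the inviscid one with order $3/5$, compared with $1/3$ for the upwind scheme.

## 5 Conclusion

For diagonal systems with constant speeds, we have determined how far the stability estimates of numerical boundary control can be improved. For stable explicit one-step schemes and rates up to order $1/\Delta t$, the least overshoot is given by a Green potential, up to a power of the number of cells.

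For monotone three-point schemes and $0<\gamma<\gamma_*$, the exponents satisfy
$$\Phi(\gamma)<\gamma/\nu<s(\gamma).$$
At these rates artificial viscosity helps the optimal full-state feedback and harms every local one. At fixed rates it helps already with zero ghost values, and for the scheme of [2] the optimal gain is of the order of the cube root of the loss $\epsilon\mu^2$.

We have not determined the correction term in Corollary 10 when $\mu\to\infty$ more slowly than $J^{1/3}\log J$. The optimal local feedback for higher-order schemes at large rates, and the extension to balance laws, also remain open.

## References

[1] M. K. Banda and M. Herty. Numerical discretization of stabilization problems with boundary controls for systems of hyperbolic conservation laws. *Math. Control Relat. Fields* 3 (2013), 121–142.

[2] M. K. Banda and G. Y. Weldegiyorgis. The effect of artificial viscosity on numerical boundary feedback control of linear hyperbolic systems. arXiv:2006.02484, 2020.

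[3] G. Bastin and J.-M. Coron. *Stability and Boundary Stabilization of 1-D Hyperbolic Systems*. Birkhäuser, 2016.

[4] G. Bastin, J.-M. Coron and A. Hayat. Diffusion and robustness of boundary feedback stabilization of hyperbolic systems. arXiv:2212.04879, 2022.

[5] J.-M. Coron, B. d'Andréa-Novel and G. Bastin. A strict Lyapunov function for boundary control of hyperbolic systems of conservation laws. *IEEE Trans. Automat. Control* 52 (2007), 2–11.

[6] S. Gerster and M. Herty. Discretized feedback control for systems of linearized hyperbolic balance laws. *Math. Control Relat. Fields* 9 (2019), no. 3.

[7] S. Göttlich and P. Schillen. Numerical discretization of boundary control problems for systems of balance laws: feedback stabilization. *Eur. J. Control* 35 (2017), 11–18.

[8] M. Herty, K. Hinzmann, S. Müller and F. Thein. Numerical boundary control of multi-dimensional hyperbolic equations. arXiv:2410.21890, 2024.

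[9] L. Hörmander. *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland, 1990.

[10] K. Koike and V. Laheurte. Uniform null-controllability times for the Coron–Guerrero problems are $2$ and $2+2\sqrt2$. arXiv:2609.35355, 2026.

[11] A. Olshevsky. Eigenvalue clustering, control energy, and logarithmic capacity. arXiv:1511.00205, 2015.

[12] C. Quan and G. Wang. Endpoint asymptotics of optimal stabilization prefactors. arXiv:2609.05863, 2026.

[13] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[14] L. Reichel and L. N. Trefethen. Eigenvalues and pseudo-eigenvalues of Toeplitz matrices. *Linear Algebra Appl.* 162–164 (1992), 153–185.

[15] E. B. Saff and V. Totik. *Logarithmic Potentials with External Fields*. Springer, 1997.

[16] P. Schmidt and F. Spitzer. The Toeplitz matrices of an arbitrary Laurent polynomial. *Math. Scand.* 8 (1960), 15–38.

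[17] H. J. Sussmann and P. V. Kokotović. The peaking phenomenon and the global stabilization of nonlinear systems. *IEEE Trans. Automat. Control* 36 (1991), 424–440.
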